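# An Order Condition for Identification Through Sparsity in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeros in the loading matrix can resolve the rotational indeterminacy of a factor model. We determine which patterns of zeros do so when their positions are unknown and the loadings must be estimated. We study $n\times T$ panels with a known, fixed number of strong, possibly correlated factors, sub-Gaussian errors, and $T\asymp n^{2/\kappa}$ for some $\kappa\ge2$. Loading rows are independent and bounded, their nonzero parts have bounded densities, and each row pattern occurs a constant or a polynomial number of times. The answer is a counting rule that discounts each outcome's zeros by the number that can appear by chance. A single estimator reports exactly the loading vectors that satisfy the rule, at rate $T^{-1/2}\log^4 n$. No procedure that avoids false discoveries can be guaranteed to find any other. A bounded number of zeros can identify the whole loading matrix, and the identification of one factor can depend on the zeros of the others.

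## 1 Introduction

Principal components estimate the space spanned by the loading vectors, but economic interpretation requires the vectors themselves. Since Thurstone (1947), the usual remedy has been to rotate toward a loading matrix with many zeros. If the positions of the zeros are known, a classical order condition applies: $r$ correlated factors require $r(r-1)$ restrictions (Reiersøl 1950, Anderson and Rubin 1956). In exploratory work the positions are unknown, and estimation error makes many nonzero loadings look like zeros.

Freyaldenhoven (2023) gives sufficient conditions in this setting. Under a margin condition of order $n^{3/4}$, some local minimum of the $\ell_1$-norm across rotations lies within $O_p(n^{-1/4})$ of a sparse loading vector. His Online Appendix C examines how many outcomes must be affected by one factor and not by another for this criterion to work. Two questions remain. Which zero patterns allow *any* method to recover a given loading vector? And can the data tell us which rotated vectors to believe?

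We answer both questions for the model described in the abstract (Assumptions 1–4 below). We attach a combinatorial score to the zero pattern, and its maximizers define an order condition for each factor.

- Theorem 1 gives an estimator that finds exactly the loading vectors satisfying the order condition. It needs no starting value and no knowledge of the pattern.
- Theorem 2 shows that the condition is necessary for procedures that avoid false discoveries, including in boundary cases. A weak version is necessary for every procedure. Both statements are worst-case over the loading and error distributions in the model.
- Theorem 3 shows that when large groups of outcomes alone identify a vector, it can be estimated, up to scale and to first order, as well as if the factors were observed.

We require no symmetry or orthogonality of the loadings, no lower bound on nonzero loadings, and no outcomes that load on a single factor.

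## 2 A Stylized Example

The following count is only heuristic, but it explains the result. Suppose almost all outcomes load on all $r$ factors, and each of a few outcomes $i$ has $z_i$ zero loadings. Loadings are estimated with precision $\sigma=T^{-1/2}$, and $n\asymp\sigma^{-\kappa}$.

Under an arbitrary rotation, a dense outcome appears to have $z$ zeros with probability about $\sigma^z$. We therefore expect $\sigma^{z-\kappa}$ such outcomes, so an outcome's first $\kappa$ zeros carry no evidence. There are about $\sigma^{-r(r-1)}$ distinguishable rotations. The true one should stand out if

$$\sum_i (z_i-\kappa)_+>r(r-1). \tag{1}$$

Corollary 1 shows that (1) is exact when the pattern is symmetric across factors. For example, let $T\asymp n$ and $r=8$, and give each factor two outcomes that load on it alone. The left side of (1) is $80$ and the right side is $56$. These sixteen outcomes, at unknown positions, identify every loading vector as $n\to\infty$.

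Now fill in the zeros of factors $2,\dots,8$. The first loading vector is unchanged, but no estimator can be guaranteed to recover it.

### 2.1 Connection to Existing Results

The closest paper is Freyaldenhoven (2023). He treats the loadings as fixed and allows approximate sparsity in an $\ell_1$ sense, so neither model contains the other. With exact zeros, his margin condition requires at least order $n^{3/4}$ outcomes affected by factor $l$ but not by factor $k$, for each $l\neq k$. In our model with $T\asymp n$, this is a special case of Corollary 1(a).

Rohe and Zeng (2023) prove consistency of Varimax for independent leptokurtic entries. Liu, Wallin, Chen and Moustaki (2023) prove consistency of $L^p$ rotations when the truth uniquely minimizes the criterion. Cui, Chen, Ouyang and Xu (2026) obtain oracle inference with correlated factors, also in nonlinear models. They require single-factor outcomes for each factor and a lower bound on the nonzero loadings. All of these are sufficient conditions for particular criteria.

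Spielman, Wang and Wright (2012) and Cohen and Gillis (2019) study uniqueness of sparse factorizations without noise. Sturma, Kranzlmüller, Portakal and Drton (2025) give a matching criterion for a known pattern and a known covariance matrix.

Our characterization resembles the variational formulas for planted subgraphs in Mossel et al. (2023) and Lee et al. (2025). As in that literature, our converse bounds a likelihood ratio under the planted law (see also Achlioptas and Coja-Oghlan 2008). Our estimator borrows from consensus search (Fischler and Bolles 1981) and minimum description length (Rissanen 1978).

## 3 Setup

We observe the $n\times T$ matrix

$$X=\Lambda F'+e,$$

where $\Lambda$ is $n\times r$, with rows $\lambda_i'$ and columns $\lambda_{\bullet k}$. Write $[r]=\{1,\dots,r\}$, $\sigma=T^{-1/2}$ and $L=\log n$. The positive constants $c$ and $C$ do not depend on $n$ and may change between uses. The angle between two vectors means the angle between the lines they span.

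**Assumption 1.** The number $r\ge2$ is fixed and known, and $n\asymp\sigma^{-\kappa}$ for some $\kappa\ge2$. The matrix $F$ is nonrandom, and the eigenvalues of $F'F/T$ lie in $[c,C]$.

**Assumption 2.** The errors are independent of $\Lambda$, and $\mathbb E\exp(\sum_{i,t}b_{it}e_{it})\le\exp(C\sum_{i,t}b_{it}^2)$ for all real arrays $b$.

**Assumption 3.** Each outcome has a nonrandom, unknown *pattern* $S_i\subseteq[r]$, with $\lambda_{ik}=0$ for $k\notin S_i$. The rows $\lambda_i$ are independent, $\|\lambda_i\|\le C$, and $(\lambda_{ik})_{k\in S_i}$ has a Lebesgue density bounded by $C$.

**Assumption 4.** Let $n_S=\#\{i:S_i=S\}$. Each pattern is either *rare*, meaning that $n_S$ is constant (possibly zero), or *common*, meaning that $n_S\asymp n^{a_S}$ with $a_S\in(0,1]$. Each factor belongs to some common pattern with $a_S=1$.

Assumption 2 allows heteroskedasticity and weak dependence in both dimensions. The densities in Assumption 3 may differ across outcomes and need not be smooth. For instance, the nonzero loadings may be arbitrary bounded numbers plus independent uniform perturbations of any fixed width.

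A *DGP* is a sequence of models satisfying Assumptions 1–4. Its *design* consists of $r$, $\kappa$, the exponents of the common patterns, and the counts of the rare patterns. We call an outcome rare or common according to its pattern.

## 4 The Order Condition

Let $z(S)=r-|S|$ be the number of zeros in pattern $S$. For common $S$, put $g(S)=z(S)+\kappa a_S$. For rare $S$, put $a_S=0$. The *discount* of a pattern is

$$d(S)=\Big(\max_{S'\supsetneq S,\ S'\text{ common}}g(S')-\kappa a_S\Big)_+,$$

where an empty maximum is zero. Write $z_i=z(S_i)$ and $d_i=d(S_i)$. In Section 2, $d_i=\kappa$ for every sparse outcome.

Consider families $U=(U_1,\dots,U_r)$ with $U_k\subseteq[r]\setminus\{k\}$, ordered by componentwise inclusion. One should read $l\in U_k$ as the claim that the data rule out adding a multiple of $\lambda_{\bullet l}$ to $\lambda_{\bullet k}$. Let $|U|=\sum_k|U_k|$ and $z_i(U)=\#\{k:S_i\subseteq U_k\}$, and define

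$$\Phi(U)=\sum_{i=1}^n\big(z_i(U)-d_i\big)_+-|U|. \tag{2}$$

This is the number of discounted zeros that $U$ accounts for, less the number of rotation parameters it fixes. By Lemma 1, $\Phi$ has a least maximizer $U^-$ and a greatest maximizer $U^+$. For large $n$ they depend only on the design.

**Definition 1.** Factor $k$ satisfies the *order condition* if $U_k^-=[r]\setminus\{k\}$. It satisfies the *weak order condition* if $U_k^+=[r]\setminus\{k\}$.

Let $\mathcal L_k=\operatorname{span}\{\lambda_{\bullet l}:l\notin U_k^-\}$. This space contains $\lambda_{\bullet k}$, and it is a line exactly when factor $k$ satisfies the order condition.

**Theorem 1.** *Suppose Assumptions 1–4 hold. The estimator of Section 6, which uses only $X$ and $r$, returns subspaces $\hat{\mathcal L}_1,\dots,\hat{\mathcal L}_r$ of $\mathbb R^n$. With probability tending to one, after relabeling, $\dim\hat{\mathcal L}_k=\dim\mathcal L_k$ for every $k$, and the largest principal angle between the two is at most $CT^{-1/2}\log^4n$.*

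A *rule* maps $X$ to a list of at most $r$ nonzero vectors in $\mathbb R^n$. Call it *reliable* if, for every DGP and every $\eta>0$, with probability tending to one each reported vector is within angle $\eta$ of a column of $\Lambda$.

By Theorem 1, reporting the one-dimensional $\hat{\mathcal L}_k$ is a reliable rule. The next result shows that no reliable rule can guarantee more.

**Theorem 2.** *Fix a design and a factor $k$.*

*(a) Suppose factor $k$ fails the order condition. For every reliable rule, there are $\eta>0$ and a DGP with this design under which the probability of reporting a vector within angle $\eta$ of $\lambda_{\bullet k}$ tends to zero.*

*(b) Suppose factor $k$ fails the weak order condition. Take any $\varepsilon>0$ and any rule, which need not be reliable and may depend on the design. There are $\eta>0$ and a DGP with this design under which the same probability has limit superior at most $\varepsilon$.*

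Call a common pattern $S$ *visible* if $g(S)>g(S')$ for all common $S'\supsetneq S$. Let $U_k^0$ be the union of the visible patterns that do not contain $k$. Lemma 1 shows that $U^0\subseteq U^-$. Let $\Lambda^{\mathrm{OLS}}=XF(F'F)^{-1}$ be the infeasible regression on the true factors.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $U_k^0=[r]\setminus\{k\}$. With the labeling of Theorem 1, the refined estimate $\tilde\lambda_{\bullet k}$ of Section 6 satisfies*

$$\angle\big(\tilde\lambda_{\bullet k},\lambda^{\mathrm{OLS}}_{\bullet k}\big)=o_p(T^{-1/2}).$$

## 5 Further Discussion of the Order Condition

Let $\mathcal A_k=\{i:k\in S_i\}$ be the set of outcomes affected by factor $k$.

**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(a) If $|\mathcal A_k^c\cap\mathcal A_l|\sqrt T/n\to\infty$ for every $l\ne k$, then $U_k^0=[r]\setminus\{k\}$. Factor $k$ satisfies the order condition, and Theorem 3 applies.*

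*(b) Suppose all but boundedly many outcomes load on every factor, $n_\emptyset=0$, and $n_S$ depends only on $|S|$. Then every factor satisfies the order condition if (1) holds, and none does otherwise.*

*(c) If all but boundedly many outcomes load on every factor and $z_i\le\kappa$ for all $i$, no factor satisfies the weak order condition.*

Parts (b) and (c) verify the example in Section 2. They also show that no condition on the zeros of a single loading vector can characterize its identification.

The results have two limits. First, they are asymptotic, and the estimator is an exhaustive search that we do not claim is practical for large $r$. Second, Theorem 2 uses densities that are bounded but not smooth, and errors with serial correlations of order $1/T$. Stronger assumptions on either may allow more to be identified.

## 6 Algorithmic Implementation

Let $h=\sigma L$. Let $\hat F$ be $\sqrt T$ times the matrix of the first $r$ right singular vectors of $X$. The principal component estimate is $Y=X\hat F/T$, with rows $y_i'$.

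**Step 1: estimate the discounts.** Start with $\mathcal I=\{1,\dots,n\}$. For a subspace $V\subseteq\mathbb R^r$, let

$$m(V)=\#\{i\in\mathcal I:\operatorname{dist}(y_i,V)\le h\}.$$

While some $V$ has $m(V)\ge L^2$, do the following.

1. Among such subspaces, choose one that maximizes $m(V)(hL)^{\dim V}$.
2. Record $V$ and the number $\hat g(V)=r-\dim V+\log(L\,m(V))/\log(1/\sigma)$.
3. Remove $G(V)=\{i\in\mathcal I:\operatorname{dist}(y_i,V)\le hL\}$ from $\mathcal I$.

For every outcome $i$, let $\hat d_i$ be the largest $\hat g(V)$ over recorded $V$ with $\operatorname{dist}(y_i,V)\le hL$. Set $\hat d_i=0$ if there is none.

**Step 2: rotate.** A *candidate* consists of an $r\times r$ matrix $R$ with $\|R\|,\|R^{-1}\|\le L$, and sets $N_1,\dots,N_r\subseteq[r]$ such that

$$k\in N_k,\qquad l\in N_k\Rightarrow N_l\subseteq N_k. \tag{3}$$

The candidate has a *zero at $(i,k)$* if $|y_i'R_{\bullet l}|\le hL$ for all $l\in N_k$. It *annihilates $V$ at $k$* if $\|P_VR_{\bullet l}\|\le hL$ for all $l\in N_k$, where $P_V$ is the orthogonal projection onto $V$. It is *feasible* if it annihilates each recorded $V$ at no fewer than $r-\dim V$ indices.

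Let $\hat z_i$ be the number of zeros in row $i$, and let $p=\sum_k(r-|N_k|)$. Choose a feasible candidate that maximizes

$$Q=\sum_{i=1}^n(\hat z_i-\hat d_i)_+-(1+L^{-1/2})\,p,$$

and set $\hat{\mathcal L}_k=\operatorname{span}\{YR_{\bullet l}:l\in N_k\}$. If no candidate is feasible, return the column space of $Y$ for every $k$.

**Step 3: refine.** Suppose that, for every $l\neq k$, some recorded subspace is annihilated at $k$ but not at $l$. Put

$$\hat\Sigma_k=\sum_{V\text{ annihilated at }k}\ \frac1{|G(V)|}\sum_{i\in G(V)}y_iy_i'.$$

Set $\tilde\lambda_{\bullet k}=Y\tilde w$, where $\tilde w$ is an eigenvector for the smallest eigenvalue of $\hat\Sigma_k$.

## A Mathematical Appendix

Throughout, $n$ is large. Let $\iota_k$ be the $k$th unit vector and $E_S=\operatorname{span}\{\iota_k:k\in S\}$. Write $\Lambda_{I,K}$ for the submatrix with rows $I$ and columns $K$. Let $\Phi_0$ denote (2) with the sum restricted to rare outcomes. This function does not depend on $n$.

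Suppose $S$ is contained in some common pattern. Among the common $W\supseteq S$ that maximize $g$, fix one that is maximal under inclusion, and call it the *host* of $S$. Hosts are visible. A common pattern is its own host exactly when it is visible. If $S$ is rare, then $d(S)$ is the value of $g$ at its host, or zero if it has none.

We will use the following small-ball bound. Let $M$ be a fixed matrix with $r$ rows. Let $s_1,\dots,s_{|S_i|}$ be the singular values of its rows in $S_i$, padded with zeros. Assumption 3 gives

$$\mathbb P(\|M'\lambda_i\|\le t)\le C\prod_j\min(1,t/s_j). \tag{A.1}$$

### A.1 Proofs

**Proof of Theorem 1.** Work on the events of Lemmas 2–5, and put $\delta=L^{-1/2}$. Lemma 2 provides a matrix $H$ with $\|y_i-H'\lambda_i\|\le h$ for all $i$. By Lemma 3, the recorded subspaces are $V_S$, for $S$ visible.

*An exact version of a candidate.* Take a feasible candidate and let $A=HR$. Let $K_k$ be the union of the visible $S$ for which $V_S$ is annihilated at $k$. Let $I_k$ be the set of rare outcomes with a zero at $(i,k)$. Define

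$$M_k=E_{K_k}+\operatorname{span}\{\lambda_i:i\in I_k\},\qquad\rho_k=\dim M_k.$$

If $l\in N_k$, then (3) gives $K_k\subseteq K_l$ and $I_k\subseteq I_l$, so $M_k\subseteq M_l$.

By Lemmas 2 and 3, the entries of $A_{\bullet k}$ in $K_k$ are $O(hL)$, as are the numbers $\lambda_i'A_{\bullet k}$ for $i\in I_k$. Set the entries in $K_k$ to zero, and project the remaining coordinates onto the null space of $\Lambda_{I_k,[r]\setminus K_k}$. By Lemma 4, this yields a matrix $\bar A$ with

$$\bar A_{\bullet k}\in M_k^\perp,\qquad\|\bar A-A\|\le C\sigma L^3,\qquad\|\bar A\|,\|\bar A^{-1}\|\le CL. \tag{A.2}$$

The columns $\bar A_{\bullet l}$, $l\in N_k$, are independent and lie in $M_k^\perp$. Hence

$$\rho_k\le r-|N_k|. \tag{A.3}$$

Since $\det\bar A\ne0$, we can relabel the candidate's columns so that $\bar A_{kk}\neq0$ for all $k$.

*An upper bound on $Q$.* By Lemma 4, there is a set $U_k\supseteq K_k$ with

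$$\rho_k=|U_k|+\#\{i\in I_k:S_i\not\subseteq U_k\}. \tag{A.4}$$

The space $E_{U_k}+\operatorname{span}\{\lambda_i:i\in I_k,\,S_i\not\subseteq U_k\}$ contains $M_k$ and has dimension at most $\rho_k$. It therefore equals $M_k$, so $E_{U_k}\subseteq M_k$. As $\bar A_{kk}\ne0$, it follows that $k\notin U_k$.

By feasibility, each $V_S$ is annihilated at no fewer than $z(S)$ indices. Each such index $k$ has $S\subseteq U_k$, and so $k\notin S$. Thus

$$V_S\text{ is annihilated at }k\iff k\notin S, \tag{A.5}$$

and $U\supseteq U^0$.

A zero at $(i,k)$ implies $|\lambda_i'\bar A_{\bullet l}|\le\sigma L^4$ for all $l\in N_k$. Common outcomes have $\hat d_i\ge g(S_i)$. By Lemma 5, they contribute at most $p-\sum_k\rho_k$ to $Q$. Rare outcomes have $\hat d_i\ge d_i$ and

$$\hat z_i\le z_i(U)+\#\{k:i\in I_k,\ S_i\not\subseteq U_k\}.$$

Combining these facts with (A.4) gives

$$Q\le\sum_{i\text{ rare}}(\hat z_i-d_i)_+-\sum_k\rho_k-\delta p\le\Phi_0(U)-\delta p. \tag{A.6}$$

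*The true candidate.* Take $R=H^{-1}$ and $N_k=[r]\setminus U_k^-$. These sets satisfy (3) by Lemma 1(c). The candidate is feasible because $U^-\supseteq U^0$. It has a zero at $(i,k)$ whenever $S_i\subseteq U_k^-$. By Lemma 3, its score is at least

$$\Phi_0(U^-)-\delta|U^-|-C(\log L)/L. \tag{A.7}$$

*Comparison.* Apply (A.6) to a maximizing candidate and compare it with (A.7). The function $\Phi_0$ takes finitely many values, $\delta\to0$, and $(\log L)/L=o(\delta)$. By Lemma 1(b), we must have $\Phi_0(U)=\Phi_0(U^-)$ and $p\le|U^-|$. The first equality implies $U\supseteq U^-$. With (A.3) and (A.4),

$$|U^-|\le|U|\le\sum_k\rho_k\le p\le|U^-|.$$

Equality holds throughout. Hence $M_k=E_{U_k^-}$, and the columns $\bar A_{\bullet l}$, $l\in N_k$, span $M_k^\perp$. The corresponding columns of $\Lambda\bar A$ therefore span $\mathcal L_k$.

Finally, $\|YR-\Lambda\bar A\|\le C\sqrt n\,\sigma L^3$, and the smallest singular value of $\Lambda\bar A$ is at least $c\sqrt n/L$. The largest principal angle is thus at most $C\sigma L^4$. ∎

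**Proof of Theorem 2.** Take $U=U^-$ in part (a) and $U=U^+$ in part (b). Put $N_j=[r]\setminus U_j$ and $N_j^\circ=N_j\setminus\{j\}$. By hypothesis, $N_k^\circ\ne\emptyset$.

Let $B$ be a random matrix with unit diagonal. Its *free* entries $B_{lj}$, $l\in N_j^\circ$, are independent and uniform on $[-1/(4r),1/(4r)]$. All its other entries are zero.

Call $W\subseteq[r]$ *closed* if $W\subseteq U_j$ for every $j\notin W$. In that case $B'E_W=E_W$. Visible patterns are closed because $U\supseteq U^0$.

Call a rare outcome *active* if $z_i(U)\ge d_i$. For the pattern $S$ of an active outcome, put $W(S)=\{j:S\not\subseteq U_j\}$. This set contains $S$ and has $z(W(S))=z_i(U)$. It is closed: if $j\notin W(S)$ and $l\in W(S)$, then $U_j\not\subseteq U_l$, so $l\in U_j$ by Lemma 1(c). Every other pattern that occurs has a host, which we take as $W(S)$.

*The reference law $\mathbb P_0$.* For each visible $W$, allocate order $n^{a_W}$ rows of type $W$. For each active outcome, allocate one row of type $W(S_i)$. Patterns with $a_S=1$ are visible, so the total can be made equal to $n$.

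Draw the rows of an $n\times r$ matrix $x$ independently, a row of type $W$ being uniform on the cube $\{v\in E_W:\|v\|_\infty\le1\}$. Set $X=xF_0'+\xi$, where $F_0'F_0=TI$ and $\xi$ has independent standard normal entries.

For any fixed value of $B$, this law is generated by a DGP with $\Lambda=xB$ and $F'=B^{-1}F_0'$.

*The planted law $\mathbb P_1$.* Draw $B$. For a pattern $S$ with $W=W(S)$, define the slab

$$\big\{v\in E_W:\ |(B'v)_j|\le\tfrac12\text{ for }j\in S,\quad|(B'v)_j|\le\sigma\text{ for }j\in W\setminus S\big\}.$$

It lies in the cube and has relative volume of order $\sigma^{z(S)-z(W)}$. Let $\psi_S(\cdot,B)$ be the density of its uniform law relative to the uniform law on the cube.

Give each inactive rare outcome $i$ its own block of $m_i\asymp n^{a_W}$ rows among those allocated to its host $W$, and place it at a uniformly chosen row of that block. Draw the row $x_i$ of every rare outcome uniformly from its slab, and label it $S_i$. Draw all other rows as under $\mathbb P_0$, and again set $X=xF_0'+\xi$.

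We label each remaining row of type $W$ independently, without changing its value. Choose uniformly one of the common patterns $S\ne W$ hosted by $W$, if there are any. Label the row $S$ if it lies in the slab of $S$ and an independent coin with success probability $\sigma^{g(W)-g(S)}$ succeeds. Otherwise label it $W$. The expected number of labels $S$ is of order

$$n^{a_W}\sigma^{z(S)-z(W)}\sigma^{g(W)-g(S)}\asymp n^{a_S}.$$

By binomial concentration, the labels conform to the design with probability tending to one.

Now put $\lambda_i=P_{E_{S_i}}B'x_i$ and $u_i=B'x_i-\lambda_i$, where $S_i$ is the label of row $i$. With $F'=B^{-1}F_0'$, we have

$$X=\Lambda F'+(uF'+\xi).$$

Given $B$ and the labels, the rows are independent. For a row with a visible label, $u_i=0$ and the density of $x_i$ is at most twice the uniform one. For any other row, $B'x_i$ is uniform on a box. Its parts $\lambda_i$ and $u_i$ are then independent, and the entries of $u_i$ are independent, symmetric and bounded by $\sigma$. Since $\sigma\|F\|\le C$, Assumptions 1–4 hold with uniform constants whenever the labels conform.

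It therefore suffices to bound the probability of success under $\mathbb P_1$. For each $n$, we can then select $B$ and conforming labels whose conditional probability of success is at most the average plus $o(1)$.

*The likelihood ratio.* Let $B^*$ be an independent copy of $B$. The density of $x$ under $\mathbb P_1$ relative to $\mathbb P_0$ is

$$D=\mathbb E_{B^*}\Big[\prod_{i\text{ active}}\psi_{S_i}(x_i,B^*)\prod_{i\text{ inactive}}\frac1{m_i}\sum_{i'\in\text{block }i}\psi_{S_i}(x_{i'},B^*)\Big].$$

Let $\mathcal G$ be generated by $B$ and by the positions and values of the rare rows. Under $\mathbb P_1$ and given $\mathcal G$, the other rows are independent and uniform, so each of their terms $\psi$ has mean one.

For an active outcome, $\psi_{S_i}\le C\sigma^{z_i(U)-z_i}$. For an inactive one, $\psi_{S_i}/m_i\le C\sigma^{d_i-z_i}$. Expanding the product gives

$$\mathbb E_1[D\mid\mathcal G]\le C\sum_I\ \prod_{i\in I}\sigma^{\max(z_i(U),d_i)-z_i}\ \prod_{j=1}^r\mathbb P_{B^*}\big(|x_i'B^*_{\bullet j}|\le\sigma\text{ for all }i\in I_j\big). \tag{A.8}$$

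Here $I$ ranges over the sets of rare outcomes that contain all active ones, and $I_j=\{i\in I:j\notin S_i\}$.

By Lemma 1(c), the matrices whose $j$th column lies in $E_{N_j}$ for every $j$ form an algebra. Hence $B^{-1}B^*_{\bullet j}\in E_{N_j}$. Let $b_j$ collect the coordinates of this vector in $N_j^\circ$. Since $\|B^{-1}-I\|\le1/3$, the vector $b_j$ is bounded and has a bounded density. For $i\in I_j$ we have $\lambda_{ij}=0$, and so

$$x_i'B^*_{\bullet j}=\Lambda_{\{i\},N_j^\circ}\,b_j+O(\sigma).$$

The $j$th probability in (A.8) is therefore at most $\Gamma\sigma^{\rho_j}$, where $\rho_j=\operatorname{rank}\Lambda_{I_j,N_j^\circ}$. The factor $\Gamma$ depends only on the smallest nonzero singular values of these submatrices, and it is $O_p(1)$ by Lemma 4. That lemma also gives

$$\rho_j=\min_{U_j\subseteq U_j'\subseteq[r]\setminus\{j\}}\Big(|U_j'\setminus U_j|+\#\{i\in I_j:S_i\not\subseteq U_j'\}\Big). \tag{A.9}$$

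For any family $U'$ of minimizers, $\sum_j\rho_j=|U'|-|U|+\sum_{i\in I}(z_i-z_i(U'))$. The power of $\sigma$ in the term of (A.8) indexed by $I$ is thus

$$\Big[\sum_{i\in I}(z_i(U)-d_i)_+-|U|\Big]-\Big[\sum_{i\in I}(z_i(U')-d_i)-|U'|\Big]\ge\Phi_0(U)-\Phi_0(U')\ge0. \tag{A.10}$$

We conclude that $D=O_p(1)$ under $\mathbb P_1$.

Two further facts hold with probability tending to one. Under either law, the eigenvalues of $x'x/n$ lie in $[c,C]$, so $\angle(xv,xw)\asymp\angle(v,w)$. Under $\mathbb P_1$, also $\angle(\lambda_{\bullet k},xB_{\bullet k})=O(\sigma)$.

*Part (a).* For any event $\mathcal E$ determined by $(x,\xi)$ and any $t>0$,

$$\mathbb P_1(\mathcal E)\le\mathbb P_1(D>t)+t\,\mathbb P_0(\mathcal E).$$

Thus $\mathbb P_0(\mathcal E)\to0$ implies $\mathbb P_1(\mathcal E)\to0$.

Let $B^\circ$ have all free entries equal to $1/(4r)$. The law $\mathbb P_0$ is generated both by $\Lambda=x$ and by $\Lambda=xB^\circ$. The only directions shared by the columns of $I$ and $B^\circ$ are the $\iota_j$ with $N_j^\circ=\emptyset$, and these have $j\ne k$.

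Hence, for small $\eta$ and with $\mathbb P_0$-probability tending to one, a reliable rule reports only vectors within angle $\eta$ of some $x_{\bullet j}$ with $j\ne k$. The same then holds under $\mathbb P_1$. But $B_{kk}=1$, so under $\mathbb P_1$ the angle between $\lambda_{\bullet k}$ and every such $x_{\bullet j}$ is at least $c$. Taking $\eta<c/2$ proves (a).

*Part (b).* For $\tau\in(0,1)$, define $D_\tau$ by inserting $\mathbf 1\{\|B^*_{\bullet k}-B_{\bullet k}\|\le\tau\}$ into the expectation that defines $D$. Then $D_\tau/D$ is the posterior probability, given $(x,\xi)$, of the ball of radius $\tau$ around the true $B_{\bullet k}$.

The indicator forces $\|b_k\|\le2\tau$. In a term of (A.8) with $\rho_k<|N_k^\circ|$, it improves our bound by a factor $C\tau$. In a term with $\rho_k=|N_k^\circ|$, the set $[r]\setminus\{k\}$ is a minimizer in (A.9). We can then choose $U'\supsetneq U^+$, which makes the last inequality in (A.10) strict. Therefore

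$$\mathbb E_1[D_\tau\mid\mathcal G]\le\Gamma'(\tau+\sigma^c),$$

where $\Gamma'=O_p(1)$ does not depend on $\tau$. Moreover, $\mathbb P_1(D\le t)=\mathbb E_0[D\mathbf 1\{D\le t\}]\le t$. Given $\varepsilon'>0$, we can thus fix $\tau$ such that $\limsup\mathbb P_1(D_\tau/D>\varepsilon')\le\varepsilon'$.

Choose $\eta$ so small that, for each reported vector $v$, the set of values of $B_{\bullet k}$ with $\angle(v,xB_{\bullet k})\le2\eta$ has diameter at most $\tau$. Success requires the truth to lie in one of these at most $r$ sets. The sets with posterior probability at most $\varepsilon'$ contain the truth with probability at most $r\varepsilon'$. If any other of the sets contains it, then $D_\tau/D>\varepsilon'$.

The probability of success is therefore at most $(r+1)\varepsilon'+o(1)$. Take $\varepsilon'=\varepsilon/(r+1)$. ∎

**Proof of Theorem 3.** By (A.5), with probability tending to one Step 3 applies to column $k$, and $\hat\Sigma_k$ sums over the visible $S$ with $k\notin S$. Let $w=H^{-1}\iota_k$, and fix such an $S$. Write $\Lambda_S$ and $e_S$ for the rows with pattern $S$.

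Every outcome in $G(V_S)$, and every outcome with pattern $S$, has $|y_i'w|\le ChL$. By Lemma 3(c), replacing $G(V_S)$ by the true group changes $\hat\Sigma_kw$ by $O(hLn^{-c})=o(\sigma)$.

Since $Y=\Lambda H+e\hat F/T$, and $\lambda_{ik}=0$ in the true group,

$$\frac1{n_S}\sum_{i:S_i=S}y_iy_i'w=\frac{H'\Lambda_S'e_S\hat Fw}{n_ST}+O(h^2).$$

By Assumption 2, both $\|\Lambda_S'e_SF\|$ and $\|\Lambda_S'e_S\|$ are $O_p(\sqrt{n_ST})$. By Lemma 2, $\hat F=F(F'F/T)^{-1}H+\Pi\hat F$ with $\|\Pi\hat F\|\le C$. The display is therefore $O_p(\sigma/\sqrt{n_S})+O(h^2)$, and so $\|\hat\Sigma_kw\|=o_p(\sigma)$.

Next, $\hat\Sigma_k=H'\big(\sum_Sn_S^{-1}\Lambda_S'\Lambda_S\big)H+o_p(1)$. The patterns in this sum cover $[r]\setminus\{k\}$. By (A.11) below and the law of large numbers, the second smallest eigenvalue of $\hat\Sigma_k$ is at least $c$ with probability tending to one. Hence $\angle(\tilde w,w)=o_p(\sigma)$.

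The result follows because $Y/\sqrt n$ is well conditioned and $\|Yw-\lambda^{\mathrm{OLS}}_{\bullet k}\|\le C\sqrt n\,\sigma^2$, by Lemma 2. ∎

**Proof of Corollary 1.** (a) For each $l\ne k$, some common $S$ contains $l$, omits $k$, and has $\kappa a_S>\kappa-1$. Every common $S'\supsetneq S$ has $g(S')\le z(S)-1+\kappa<g(S)$. Hence $S$ is visible.

(b) Here $d_i=\kappa$ for every rare outcome. The least maximizer is unique, so it is invariant under permutations of the factors. It is thus either empty or full. The empty family has score zero, and the full family has score $\sum_i(z_i-\kappa)_+-r(r-1)$.

(c) Here $\Phi(U)=-|U|$. ∎

### A.2 Auxiliary Lemmata

**Lemma 1.** *Suppose Assumptions 1 and 4 hold.*

*(a) The maximizers of $\Phi$ are closed under union and intersection.*

*(b) For large $n$, they are the maximizers of $\Phi_0$ subject to $U\supseteq U^0$.*

*(c) If $U\in\{U^-,U^+\}$ and $l\notin U_k$, then $U_k\subseteq U_l$.*

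*Proof.* (a) This is the usual lattice argument (Topkis 1978). The function $z_i(\cdot)$ is increasing, and

$$z_i(U\cup U')+z_i(U\cap U')\ge z_i(U)+z_i(U').$$

Since $t\mapsto(t-d_i)_+$ is convex and nondecreasing, $\Phi$ satisfies the same inequality. The claim follows.

(b) A common pattern that is not visible has $z(S)\le d(S)$ and contributes nothing. The pattern $[r]$ also contributes nothing. Any other visible pattern has $z(S)>d(S)$. Its contribution is maximal when $S\subseteq U_k$ for all $k\notin S$, and smaller by at least $cn_S$ otherwise. The remainder $\Phi_0$ is bounded.

(c) We may assume $l\ne k$. Replace $(U_k,U_l)$ by $(U_k\cap U_l,\,U_k\cup U_l)$, which is allowed because $l\notin U_k$. This preserves $|U|$ and lowers no $z_i(U)$, so it gives another maximizer. The new family contains $U^-$ and is contained in $U^+$. In either case, $U_k\subseteq U_l$. ∎

**Lemma 2.** *Let $H=F'\hat F/T$ and $\Pi=I-F(F'F)^{-1}F'$. Under Assumptions 1–4, with probability tending to one, the singular values of $H$ and $\Lambda/\sqrt n$ lie in $[c,C]$, and*

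$$\|\Pi\hat F\|\le C,\qquad\|Y-\Lambda^{\mathrm{OLS}}H\|\le C\sqrt n\,\sigma^2,\qquad\max_i\|y_i-H'\lambda_i\|\le h.$$

*Proof.* By (A.1), for every $w\in\mathbb R^r$,

$$\mathbb E(\lambda_i'w)^2\ge c\|P_{E_{S_i}}w\|^2. \tag{A.11}$$

Assumption 4 and the law of large numbers now give the claim about $\Lambda$.

Assumption 2 gives Gaussian tail bounds for every linear form in $e$. Union bounds over nets of the unit spheres show that, with probability tending to one,

$$\|e\|\le C\sqrt n,\qquad\max_i\|e_i\|\le C\sqrt T,\qquad\max_i\|F'e_i\|\le C\sqrt{TL}.$$

Here $e_i'$ is the $i$th row of $e$, and we used $L\le T\le Cn$. In particular, the $r$th singular value of $X$ is at least $c\sqrt{nT}$.

Write $\hat F=\sqrt T\,X'\hat U\hat D^{-1}$, where $\hat U$ and $\hat D$ hold the leading left singular vectors and singular values. Since $\Pi X'=\Pi e'$, we get $\|\Pi\hat F\|\le C$. It follows that

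$$H'(F'F/T)^{-1}H=I-\hat F'\Pi\hat F/T=I+O(1/T),$$

which bounds the singular values of $H$. The last two claims follow from $Y=\Lambda^{\mathrm{OLS}}H+e\Pi\hat F/T$ and $\Lambda^{\mathrm{OLS}}=\Lambda+eF(F'F)^{-1}$. ∎

**Lemma 3.** *Under Assumptions 1–4, the following hold with probability tending to one.*

*(a) Step 1 records one subspace $V_S$ for each visible $S$, and no others. It has dimension $|S|$, and its largest principal angle with $H'E_S$ is at most $Ch$.*

*(b) Common outcomes have $\hat d_i\ge g(S_i)$. Rare outcomes have $d_i\le\hat d_i\le d_i+C(\log L)/L$.*

*(c) The sets $G(V_S)$ and $\{i:S_i=S\}$ differ in at most $n_Sn^{-c}$ outcomes.*

*Proof.* For a subspace $Z$, let $\pi_S(Z)=\prod_j\min(1,h/s_j)$, where the $s_j$ are the singular values of $P_{Z^\perp}$ restricted to $E_S$. For any fixed $C_1$, with probability tending to one, all $Z$ and all common $S$ satisfy

$$\#\{i:S_i=S,\ \operatorname{dist}(\lambda_i,Z)\le C_1h\}\le C\big(n_S\pi_S(Z)+L\big). \tag{A.12}$$

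To see this, take an $h$-net of subspaces, which has size polynomial in $n$. By Bernstein's inequality, every count on the net is at most twice its mean plus $CL$. Passing between $Z$ and its nearest net point only enlarges the constant in the radius, and (A.1) bounds the mean.

By (A.1) and Markov's inequality, we may also assume that all patterns $S,S'$ satisfy

$$\#\{i:S_i=S',\ \operatorname{dist}(\lambda_i,E_S)\le hL^2\}\le n_{S'}(hL^3)^{|S'\setminus S|}. \tag{A.13}$$

(a) We argue by induction on the rounds of Step 1. Call a common pattern *open* if it is not contained in a pattern already recorded. All common outcomes whose pattern is not open have been removed. By (A.13), each open $S$ retains at least half of its outcomes, so $m(H'E_S)\ge n_S/2\ge L^2$.

If no pattern is open, only rare outcomes remain, and the search stops. Otherwise some $V$ is chosen. Put $Z=(H')^{-1}V$. Since $m(V)\ge L^2$, (A.12) yields an open $S$ with $m(V)\le Cn_S\pi_S(Z)$. Comparing $V$ with $H'E_S$ gives

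$$\pi_S(Z)\ge c(hL)^{|S|-\dim V}.$$

As $\pi_S\le1$, we cannot have $\dim V>|S|$. If $\dim V<|S|$, at least $|S|-\dim V$ of the $s_j$ equal one. Then $\pi_S(Z)\le h^{|S|-\dim V}$, which is also impossible. Thus $\dim V=|S|$ and $\pi_S(Z)\ge c$. It follows that every $s_j\le Ch$ and that $m(V)\asymp n_S$. We write $V_S=V$.

Note that $n_S(hL)^{|S|}\asymp\sigma^{r-g(S)}L^{2|S|}$. Comparing $V_S$ with $H'E_{S'}$ for any open $S'$ therefore gives

$$g(S')\le g(S),\quad\text{with strict inequality if }|S'|>|S|. \tag{A.14}$$

All common supersets of $S$ are open, so $S$ is visible. Conversely, a visible $S'$ ceases to be open in a round that records some $S\supseteq S'$. Visibility and (A.14) force $S=S'$.

(b) Since $m(V_S)\asymp n_S$, we have $g(S)\le\hat g(V_S)\le g(S)+C(\log L)/L$. An outcome with $S_i\subseteq S$ lies within $hL$ of $V_S$. By (A.13), no other rare outcome does. Both claims now follow by considering the host of $S_i$.

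(c) By (A.13), earlier rounds remove at most $Cn_ShL^3$ outcomes with pattern $S$. Rare outcomes are bounded in number. An open $S'\neq S$ contributes at most

$$n_{S'}(hL^3)^{|S'\setminus S|}\le L^C\,n_S\,\sigma^{g(S)-g(S')+|S\setminus S'|}$$

outcomes to $G(V_S)$. The exponent is positive by (A.14). ∎

**Lemma 4.** *Suppose Assumptions 3 and 4 hold. Almost surely, every set $I$ of rare outcomes and every $K\subseteq[r]$ satisfy*

$$\operatorname{rank}\Lambda_{I,K}=\min_{J\subseteq K}\big(|J|+\#\{i\in I:S_i\cap K\not\subseteq J\}\big).$$

*The reciprocals of the nonzero singular values of these matrices are $O_p(1)$. In particular, they are at most $L$ with probability tending to one.*

*Proof.* A matrix whose nonzero entries are distinct indeterminates has rank equal to the largest number of nonzero entries with no two in the same row or column (Edmonds 1967). By Kőnig's theorem, this is the smallest number of rows and columns covering all nonzero entries, which is the stated minimum.

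There are boundedly many minors, and the nonzero rare loadings have a bounded joint density on a bounded set. So a minor that is not the zero polynomial is almost surely nonzero. Moreover, the probability that it is smaller than $t$ in absolute value tends to zero with $t$, uniformly in $n$. Since the entries are bounded, the claim about singular values follows. ∎

**Lemma 5.** *Suppose Assumptions 1, 3 and 4 hold. Consider sets $N_k$ satisfying (3), sets $K_k\subseteq[r]$, and sets $I_k$ of rare outcomes. Suppose the spaces $M_k=E_{K_k}+\operatorname{span}\{\lambda_i:i\in I_k\}$ satisfy $M_k\subseteq M_l$ whenever $l\in N_k$. Put*

$$q=\sum_k(r-|N_k|-\dim M_k).$$

*With probability tending to one, the following holds for all such choices and all $A$ with $A_{\bullet k}\in M_k^\perp$ for every $k$ and $\|A\|,\|A^{-1}\|\le L^2$:*

$$\sum_{i\text{ common}}\big(|J_i|-g(S_i)\big)_+\le q,\qquad\text{where }J_i=\{k:|\lambda_i'A_{\bullet l}|\le\sigma L^4\text{ for all }l\in N_k\}.$$

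*Proof.* There are boundedly many choices of the sets. Fix one, and condition on the rare rows. Define

$$\mathcal V=\{A:A_{\bullet k}\in M_k^\perp\text{ for all }k\},\qquad\mathcal B=\{B:B_{lk}=0\text{ for }l\notin N_k\}.$$

Let $\mathcal V_0\subseteq\mathcal V$ consist of the matrices satisfying the norm bounds. By (3), $\mathcal B$ is an algebra containing $I$, so it contains the inverses of its invertible elements. Also $\mathcal V\mathcal B\subseteq\mathcal V$ and $\dim\mathcal V-\dim\mathcal B=q$.

For $A\in\mathcal V_0$, consider the tube

$$\{A(I+B)+\Delta:\ B\in\mathcal B,\ \|B\|\le\tfrac12,\ \Delta\in\mathcal V,\ \|\Delta\|\le\sigma\}.$$

It contains the $\sigma$-neighborhood of a ball of radius $1/(2L^2)$ in the subspace $A\mathcal B$, which has codimension $q$ in $\mathcal V$. Its volume is thus at least $L^{-C}\sigma^q$. All tubes lie in a ball of radius $2L^2$. A maximal family $\mathcal N\subseteq\mathcal V_0$ with disjoint tubes therefore has at most $L^C\sigma^{-q}$ members.

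The tube of any $A\in\mathcal V_0$ meets that of some $A^*\in\mathcal N$. Then $A^*=AB+O(\sigma)$ for some $B\in\mathcal B$ with $\|B\|\le3$. Consequently,

$$k\in J_i\ \Rightarrow\ |\lambda_i'A^*_{\bullet k}|\le\sigma L^5. \tag{A.15}$$

Fix $A^*\in\mathcal N$, a set $J\subseteq[r]$ and a common pattern $S$. The columns of $A^*$ in $J$ have $|J|$ singular values of at least $L^{-2}$. By interlacing, at least $|J|-z(S)$ such values remain after deleting the rows outside $S$. By (A.1), the expected number of outcomes with pattern $S$ that satisfy the inequality in (A.15) for all $k\in J$ is at most

$$L^Cn_S\,\sigma^{|J|-z(S)}\le L^C\sigma^{|J|-g(S)}.$$

Suppose the claimed bound fails. Then there are distinct common outcomes $i_1,\dots,i_t$ whose terms $|J_{i_j}|-g(S_{i_j})$ are positive and sum to more than $q$. These terms take values in a fixed finite set. We may therefore take $t\le C$, and the sum then exceeds $q$ by at least some fixed $c>0$.

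The common rows are independent of each other and of $\mathcal N$. Take a union bound over $\mathcal N$, over the boundedly many lists of patterns and sets $J$, and over the outcomes. The probability of failure is at most $L^C\sigma^{-q}\sigma^{q+c}$, which tends to zero. ∎

## References

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *Proceedings of FOCS*.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium* 5.

Cohen, J. E. and N. Gillis (2019). Identifiability of complete dictionary learning. *SIAM Journal on Mathematics of Data Science* 1.

Cui, C., Y. Chen, J. Ouyang and G. Xu (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B.

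Fischler, M. A. and R. C. Bolles (1981). Random sample consensus. *Communications of the ACM* 24.

Freyaldenhoven, S. (2023). Identification through sparsity in factor models: The $\ell_1$-rotation criterion. Federal Reserve Bank of Philadelphia Working Paper 20-25, revised, with Online Appendix.

Lee, D. Z., F. Pernice, A. Rajaraman and I. Zadik (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Liu, X., G. Wallin, Y. Chen and I. Moustaki (2023). Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika* 88.

Mossel, E., J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik (2023). Sharp thresholds in inference of planted subgraphs. *Proceedings of COLT*.

Reiersøl, O. (1950). On the identifiability of parameters in Thurstone's multiple factor analysis. *Psychometrika* 15.

Rissanen, J. (1978). Modeling by shortest data description. *Automatica* 14.

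Rohe, K. and M. Zeng (2023). Vintage factor analysis with Varimax performs statistical inference. *Journal of the Royal Statistical Society, Series B* 85.

Spielman, D. A., H. Wang and J. Wright (2012). Exact recovery of sparsely-used dictionaries. *Proceedings of COLT*.

Sturma, N., M. Kranzlmüller, I. Portakal and M. Drton (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Thurstone, L. L. (1947). *Multiple-Factor Analysis*. University of Chicago Press.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.
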